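\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\teq}{\triangleq}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Chiani--Zanella Formula for an Arbitrary Subset of the
Ordered Eigenvalues: a Proof by the Product Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Chiani and Zanella for the joint
density of any subset of the ordered eigenvalues of a finite random matrix.
As in their theorem, the density of all the eigenvalues is a weighted product
of two determinants, possibly of different sizes, and the integrals in the
formula are assumed to exist. When all the eigenvalues are selected, the
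formula restates their density. Removing one eigenvalue from the selection is
an application of the product rule. No multiple integral has to be evaluated
or symmetrized.
\end{abstract}

\section{Introduction}

Ordered eigenvalues of random matrices serve as test statistics in
multivariate analysis, as models of energy levels in physics, and as channel
gains in multiple-antenna communications \cite{Mui,For,Tel}. For complex
Wishart and double Wishart matrices, and for the Gaussian unitary ensemble
(GUE), the joint probability density function (p.d.f.) of all the eigenvalues
is classical. Applications usually involve only a few of them, so the others
must be integrated out over an ordered domain.

For complex matrices of finite size, the extreme eigenvalues were studied in
\cite{Kha}. The p.d.f.\ of one ordered eigenvalue was obtained in
\cite{ZCW,OPF}, and that of several consecutive ones in \cite{ZCW}. Extending
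\cite{CZ08,ZCW}, Chiani and Zanella \cite[Th.~2.2]{CZ} expressed the p.d.f.\
of an arbitrary subset as the pseudo-determinant of a tensor. Their result
covers the GUE and the central (correlated or not), uncorrelated noncentral,
and double Wishart matrices.

The proof in \cite{CZ}, the only one we know in this generality, has three
stages. First, an integration theorem for two determinants over a hypercube is
established; it extends \cite[Th.~2]{CWZ} and Andr\'eief's identity
\cite{And}. Second, the ordered domain is unfolded by symmetry into a product
of cubes. Third, this product is enlarged to a hypercube with indicator
functions and Dirac deltas. The last two stages are written out for one and
for two eigenvalues, and the general case is indicated by analogy. The
generating function method of Tracy and Widom \cite{TW} gives related
quantities. It too uses Andr\'eief's identity and the symmetrized density,
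followed by point masses or a limit, and by the extraction of a coefficient.

The purpose of this note is to replace the three stages with one
differentiation in one variable. The model is the textbook calculation for
order statistics of independent samples \cite{DN}, where a variable is removed
by means of $(F^m)'=mfF^{m-1}$. That rule holds for any symmetric multilinear
form in place of the ordinary product, and the pseudo-determinant is such a
form: it is a multiple of Aleksandrov's mixed discriminant \cite{Ale,Bap}.
(For independent, non-identically distributed samples the corresponding form
is the permanent \cite{VV}.) The note contains the following.
\begin{itemize}
\item A complete proof of \cite[Th.~2.2]{CZ}, for every subset of the
eigenvalues and for determinants of equal or different sizes, valid wherever
the arguments are ordered and the integrals in the formula exist. It uses no
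result from the works cited above.
\item Two consequences for integrable entries: the probability that an
interval contains all the eigenvalues, and the same p.d.f.\ as a coefficient
of a single determinant. Both are of known type, and are included to show that
the usual starting points now follow from the theorem.
\end{itemize}

Vectors, matrices and tensors are set in bold, and $|\bm U|$ is the
determinant of $\bm U$. The $k$th \emph{slice} of a tensor
$\bm A=\{a_{i,j,k}\}$ is the matrix $\bm A_k=\{a_{i,j,k}\}_{i,j}$. In a list
of arguments, $\bm H^{[m]}$ stands for $m$ copies of $\bm H$. Functions are
Borel measurable and may be complex valued. Integrals are Lebesgue integrals,
taken entrywise for matrices.

Section~\ref{sec:main} states the theorem and Section~\ref{sec:proof} proves
it. The two consequences are in Section~\ref{sec:appl}, a Wishart example is
in Section~\ref{sec:wishart}, and Section~\ref{sec:concl} concludes.

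\section{Main results}\label{sec:main}

Let $N\ge M\ge1$ and $-\infty\le\alpha<\beta\le\infty$. As in \cite{CZ}, the
random variables $\lambda_1\ge\dots\ge\lambda_M$ have joint p.d.f.
\begin{equation}\label{eq:pdf}
f_{\bm\lambda}(\bm x)=K\,|\bm\Phi(\bm x)|\,|\bm\Psi(\bm x)|
\prod_{k=1}^M\xi(x_k),\qquad \beta>x_1\ge\dots\ge x_M>\alpha,
\end{equation}
and zero elsewhere. Here $K$ is a constant, $\bm\Phi(\bm x)$ is the
$M\times M$ matrix $\{\phi_i(x_k)\}$, and $\bm\Psi(\bm x)$ is the $N\times N$
matrix with entries $\Psi_{j,k}=\psi_j(x_k)$ for $k\le M$ and
$\Psi_{j,k}=\bar\psi_{j,k}$ for $k>M$. The functions $\xi,\phi_i,\psi_j$ and
the constants $\bar\psi_{j,k}$ are otherwise arbitrary. Their values for the
ensembles named above are listed in \cite[Secs.~2 and 5]{CZ}.

\begin{definition}[{\cite[Def.~2.1]{CZ}}]
The pseudo-determinant of an $N\times N\times N$ tensor is
\begin{equation}\label{eq:T}
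\T(\bm A)=\T(\bm A_1,\dots,\bm A_N)\teq
\sum_{\mu,\nu}\sgn(\mu)\sgn(\nu)\prod_{k=1}^N a_{\mu_k,\nu_k,k},
\end{equation}
with $\mu$ and $\nu$ ranging over the permutations of $1,\dots,N$.
\end{definition}

Clearly $\T$ is \emph{linear in each slice}. It is also \emph{symmetric in the
slices}: an exchange of two slices is undone by exchanging the same two
positions in both $\mu$ and $\nu$, which reverses both signs.

Put $\varsigma_i=\phi_i\xi$ for $i\le M$ and $\varsigma_i=\xi$ for $i>M$. The
slices we need are built from the $N\times N$ matrices
\begin{equation}\label{eq:GB}
\bm G(x)\teq\{\varsigma_i(x)\psi_j(x)\}_{i,j},\qquad
\bm B_k\teq\{\mathbf 1_{i\ge k}\,\bar\psi_{j,k}\}_{i,j}\quad(k>M).
\end{equation}
For $I=\{i_1<\dots<i_L\}\subseteq\{1,\dots,M\}$, let $f_I(\bm x_I)$ be the
integral of $f_{\bm\lambda}$ over the variables $x_k$ with $k\notin I$. This
is the joint p.d.f.\ of $\lambda_{i_1},\dots,\lambda_{i_L}$. Set $i_0=0$,
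$i_{L+1}=M+1$, $x_0=\beta$, $x_{M+1}=\alpha$, and
\[
m_\ell\teq i_\ell-i_{\ell-1}-1,\qquad
c(I)\teq\prod_{\ell=1}^{L+1}\frac1{m_\ell!}.
\]

\begin{theorem}[{Chiani and Zanella \cite[Th.~2.2]{CZ}}]\label{th:main}
Assume \eqref{eq:pdf}, let $\beta>x_{i_1}\ge\dots\ge x_{i_L}>\alpha$, and let
$\bm A$ be the tensor with slices
\begin{equation}\label{eq:slices}
\bm A_k=\begin{cases}
\bm G(x_k) & k\in I\\[2pt]
\displaystyle\int_{x_{i_\ell}}^{x_{i_{\ell-1}}}\bm G(x)\,dx
 & i_{\ell-1}<k<i_\ell\\[8pt]
\bm B_k & k>M,
\end{cases}
\end{equation}
where the integrals are assumed to exist. Then
\begin{equation}\label{eq:main}
f_I(\bm x_I)=c(I)\,K\,\T(\bm A).
\end{equation}
\end{theorem}

For all other arguments $f_I$ is zero. The ordering of the arguments and the
existence of the integrals are tacit in \cite{CZ}. There the first two cases
of \eqref{eq:slices} are written together as
$\int_\alpha^\beta\varsigma_i\psi_j\eta_k\,dx$, where $\eta_k$ is a Dirac delta
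at $x_k$ or the indicator of $[x_{i_\ell},x_{i_{\ell-1}}]$; the tensor is the
same.\footnote{Two indexing misprints in \cite{CZ} are corrected here. The
segment of an index $k\notin I$ is determined by $i_{\ell-1}<k<i_\ell$, and the
lower endpoint is $x_{i_{L+1}}=\alpha$.}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We use induction on the number $M-L$ of omitted indices.

\medskip\noindent\emph{No index omitted.}
Here $c(I)=1$ and $a_{i,j,k}=u_{i,k}\Psi_{j,k}$, where
$u_{i,k}=\varsigma_i(x_k)$ for $k\le M$ and $u_{i,k}=\mathbf 1_{i\ge k}$ for
$k>M$. The double sum \eqref{eq:T} therefore factors as $|\bm U|\,|\bm\Psi|$.
The matrix $\bm U$ is block lower triangular, and its diagonal blocks are
$\{\phi_i(x_k)\xi(x_k)\}_{i,k\le M}$ and a triangular matrix with unit
diagonal. Hence $|\bm U|=|\bm\Phi|\prod_k\xi(x_k)$, and \eqref{eq:main} is
\eqref{eq:pdf}.

\medskip\noindent\emph{One more index omitted.}
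If $L<M$, choose neighbouring elements $p<q$ of $I\cup\{0,M+1\}$ with
$m\teq q-p-1\ge1$, and let $J=I\cup\{p+1\}$. This shortens one gap from $m$ to
$m-1$, so $c(J)=m\,c(I)$. Write $t$ for the new variable $x_{p+1}$, and put
\[
\bm H(t)\teq\int_{x_q}^t\bm G(x)\,dx,\qquad x_q\le t\le x_p .
\]
The tensors for $I$ and $J$ differ only in the slices $p+1,\dots,q-1$, which
are $\bm H(x_p)^{[m]}$ for $I$ and $\bm G(t),\bm H(t)^{[m-1]}$ for $J$. The
common slices do not depend on $t$, and are shown as dots. By the induction
hypothesis, and then by the product rule for the symmetric multilinear form
$\T$,
\begin{align}
f_J(\bm x_I,t)
&=c(I)\,K\;m\,\T\bigl(\dots,\bm G(t),\bm H(t)^{[m-1]},\dots\bigr)\nonumber\\
&=c(I)\,K\;\frac{d}{dt}\,\T\bigl(\dots,\bm H(t)^{[m]},\dots\bigr).
\label{eq:step}
\end{align}
Integrate over $x_q<t<x_p$. The left side gives the marginal $f_I(\bm x_I)$.
The right side gives $c(I)K\,\T(\bm A)$, because $\bm H(x_q)=\bm 0$.\qed

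\bigskip
The differentiation requires no continuity of $\bm G$. The function
differentiated in \eqref{eq:step} is a polynomial in indefinite integrals of
integrable functions. It is thus locally absolutely continuous, and continuous
up to $x_q$ and $x_p$ even when these are infinite. So \eqref{eq:step} holds
almost everywhere and the fundamental theorem of calculus applies. The
relation $f_I=\int f_J\,dt$ holds at every $\bm x_I$ by Tonelli's theorem.

One ingredient is shared with \cite{CZ}. Up to the factors $\xi(x_k)$,
$\bm U$ is their enlarged matrix $\hat{\bm\Phi}$, and the factorization of the
double sum occurs, under the integral sign, in the proof of their integration
theorem. This ingredient is just the case $L=M$ of the statement. Equation
\eqref{eq:step} replaces everything else: the integration over the hypercube
in \cite[Th.~2.1]{CZ}, the unfolding and the deltas in
\cite[Lemmas~3.1 and 3.2]{CZ}, and the passage to general $L$. The factorials
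in $c(I)$, which there count the ordered pieces of a cube, here come from the
factor $m$ in the derivative of an $m$th power.

\section{Some applications of Theorem \ref{th:main}}\label{sec:appl}

For an $N\times N$ matrix $\bm H$, let $D(\bm H)$ be the determinant obtained
after replacing row $k$ of $\bm H$ by $(\bar\psi_{1,k},\dots,\bar\psi_{N,k})$
for every $k>M$. Then
\begin{equation}\label{eq:diag}
\T\bigl(\bm H^{[M]},\bm B_{M+1},\dots,\bm B_N\bigr)=M!\,D(\bm H).
\end{equation}
Indeed, a nonzero term of \eqref{eq:T} has $\mu_k\ge k$ for all $k>M$, which
forces $\mu_k=k$ successively for $k=N,N-1,\dots,M+1$. For each of the $M!$
such permutations $\mu$, summing $\sgn(\nu)\prod_k a_{\mu_k,\nu_k,k}$ over
$\nu$ gives $\sgn(\mu)D(\bm H)$.

\subsection{The empty subset: all the eigenvalues in an interval}

\begin{theorem}\label{th:interval}
Assume \eqref{eq:pdf}. If $\alpha\le a<b\le\beta$ and $\bm G$ is integrable on
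$(a,b)$, then
\begin{equation}\label{eq:interval}
\Pr\{a<\lambda_M,\ \lambda_1<b\}=K\,D\Bigl(\int_a^b\bm G(x)\,dx\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Section~\ref{sec:proof} uses neither $L\ge1$ nor the fact that
$f_{\bm\lambda}$ has total mass one. Apply it to the restriction of
$f_{\bm\lambda}$ to $(a,b)^M$ with $I=\emptyset$, so that $c(I)=1/M!$, and use
\eqref{eq:diag}.
\end{proof}

By \eqref{eq:diag}, this is \cite[Th.~4.2]{CZ}. It is also Andr\'eief's
identity for the density \eqref{eq:pdf}, in the form for unequal sizes given
by Kieburg and Guhr \cite{KG}.

\subsection{The joint p.d.f.\ as a coefficient of one determinant}

The next statement is a generating function formula of the kind used in
\cite[Secs.~2--4]{TW}.

\begin{theorem}\label{th:coeff}
In the setting of Theorem~\ref{th:main}, let $\bm G$ be integrable on
$(\alpha,\beta)$, and define
\[
P(\bm s,\bm z)\teq D\Bigl(\sum_{\ell=1}^{L}s_\ell\,\bm G(x_{i_\ell})
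+\sum_{\ell=1}^{L+1}z_\ell\int_{x_{i_\ell}}^{x_{i_{\ell-1}}}\bm G(x)\,dx\Bigr).
\]
Then $f_I(\bm x_I)$ is the coefficient of
$s_1\cdots s_L\,z_1^{m_1}\cdots z_{L+1}^{m_{L+1}}$ in $K\,P(\bm s,\bm z)$.
\end{theorem}

\begin{proof}
Write $M!\,P$ as in \eqref{eq:diag} and expand by multilinearity. The monomial
arises in $M!/\prod_\ell m_\ell!=M!\,c(I)$ ways, and by symmetry each
contributes $\T(\bm A)$. Now apply \eqref{eq:main}.
\end{proof}

\section{An example for complex Wishart matrices}\label{sec:wishart}

For an uncorrelated central Wishart matrix with $n\ge M$ degrees of freedom,
$N=M$, $\phi_i(x)=\psi_i(x)=x^{i-1}$ and $\xi(x)=x^{n-M}e^{-x}$ on
$(0,\infty)$. We follow the induction for $M=n=2$, where $K=1$ and
\[
\bm G(t)=e^{-t}\begin{pmatrix}1&t\\t&t^2\end{pmatrix},\qquad
\bm H(t)=\int_0^t\bm G(x)\,dx=\begin{pmatrix}1&1\\1&2\end{pmatrix}
-e^{-t}\begin{pmatrix}1&1+t\\1+t&2+2t+t^2\end{pmatrix}.
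\]
The subsets $\{1,2\}$, $\{1\}$ and $\emptyset$ give in turn
\begin{align*}
f_{\{1,2\}}(x_1,x_2)&=\T\bigl(\bm G(x_1),\bm G(x_2)\bigr)
 =(x_1-x_2)^2e^{-x_1-x_2},\\
f_{\{1\}}(t)&=\T\bigl(\bm G(t),\bm H(t)\bigr)=(t^2-2t+2)e^{-t}-2e^{-2t},\\
\Pr\{\lambda_1<t\}&=\tfrac12\,\T\bigl(\bm H(t),\bm H(t)\bigr)
 =1-(t^2+2)e^{-t}+e^{-2t},
\end{align*}
for $x_1\ge x_2>0$ and $t>0$. The derivative of the third line is the second,
which is \eqref{eq:step} with $m=2$.

\section{Conclusions}\label{sec:concl}

For densities of the form \eqref{eq:pdf}, and wherever its integrals exist,
the Chiani--Zanella formula follows from two facts. The density of all the
eigenvalues is itself a pseudo-determinant, and the pseudo-determinant obeys
the product rule of a commutative product. The ordered eigenvalues can
therefore be removed one at a time, exactly as for the order statistics of an
independent sample.

\begin{thebibliography}{99}

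\bibitem{Mui} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical
Theory}. Wiley, 1982.

\bibitem{For} P.~J. Forrester, \emph{Log-Gases and Random Matrices}. Princeton
University Press, 2010.

\bibitem{Tel} E.~Telatar, ``Capacity of multi-antenna Gaussian channels,''
\emph{Eur. Trans. Telecommun.}, vol.~10, pp.~585--595, 1999.

\bibitem{Kha} C.~G. Khatri, ``Distribution of the largest or the smallest
characteristic root under null hypothesis concerning complex multivariate
normal populations,'' \emph{Ann. Math. Statist.}, vol.~35, pp.~1807--1810,
1964.

\bibitem{ZCW} A.~Zanella, M.~Chiani, and M.~Z. Win, ``On the marginal
distribution of the eigenvalues of Wishart matrices,'' \emph{IEEE Trans.
Commun.}, vol.~57, pp.~1050--1060, 2009.

\bibitem{OPF} L.~G. Ord\'o\~nez, D.~P. Palomar, and J.~R. Fonollosa, ``Ordered
eigenvalues of a general class of Hermitian random matrices with application
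to the performance analysis of MIMO systems,'' \emph{IEEE Trans. Signal
Process.}, vol.~57, pp.~672--689, 2009.

\bibitem{CZ08} M.~Chiani and A.~Zanella, ``Joint distribution of an arbitrary
subset of the ordered eigenvalues of Wishart matrices,'' in \emph{Proc. IEEE
PIMRC}, 2008.

\bibitem{CZ} M.~Chiani and A.~Zanella, ``On the distribution of an arbitrary
subset of the eigenvalues for some finite dimensional random matrices,''
\emph{Random Matrices Theory Appl.}, vol.~9, no.~1, 2040004, 2020;
arXiv:2001.00519.

\bibitem{CWZ} M.~Chiani, M.~Z. Win, and A.~Zanella, ``On the capacity of
spatially correlated MIMO Rayleigh-fading channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~49, pp.~2363--2371, 2003.

\bibitem{And} C.~Andr\'eief, ``Note sur une relation entre les int\'egrales
d\'efinies des produits des fonctions,'' \emph{M\'em. Soc. Sci. Phys. Nat.
Bordeaux} (3), vol.~2, pp.~1--14, 1886. For its history and usual proof see
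P.~J. Forrester, arXiv:1806.10411.

\bibitem{TW} C.~A. Tracy and H.~Widom, ``Correlation functions, cluster
functions, and spacing distributions for random matrices,'' \emph{J. Stat.
Phys.}, vol.~92, pp.~809--835, 1998.

\bibitem{DN} H.~A. David and H.~N. Nagaraja, \emph{Order Statistics}, 3rd~ed.
Wiley, 2003.

\bibitem{Ale} A.~D. Aleksandrov, ``On the theory of mixed volumes of convex
bodies IV: Mixed discriminants and mixed volumes'' (in Russian), \emph{Mat.
Sb. (N.S.)}, vol.~3, pp.~227--251, 1938.

\bibitem{Bap} R.~B. Bapat, ``Mixed discriminants of positive semidefinite
matrices,'' \emph{Linear Algebra Appl.}, vol.~126, pp.~107--124, 1989.

\bibitem{VV} R.~J. Vaughan and W.~N. Venables, ``Permanent expressions for
order statistic densities,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~34,
pp.~308--310, 1972.

\bibitem{KG} M.~Kieburg and T.~Guhr, ``Derivation of determinantal structures
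for random matrix ensembles in a new way,'' \emph{J. Phys. A}, vol.~43,
075201, 2010.

\end{thebibliography}
\end{document}
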